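\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\df}{\,\mathrm d}

\title{\bfseries A Direct Proof of Controllability and Approximation
for Hyperbolic Equations with an Interior Degenerate Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the operator $\pt_{tt}-\Div(|x|^\alpha\nabla)$, $0<\alpha<2$, on a
bounded $C^2$ domain $\Om$ containing the origin. By regularizing the
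coefficient, Yang and Guo proved exact null controllability in large time, with
Dirichlet controls on the part of the boundary where $x\cdot\nu>0$. We give a
short proof in which one cut-off justifies the classical multiplier for the
degenerate equation itself. It applies for
$T>\frac{4}{2-\alpha}\sup_\Om|x|^{1-\alpha/2}$. This threshold is smaller than
theirs and cannot be lowered for balls centered at the origin. We also give a
short proof of their approximation theorem. It yields strong convergence of the
solutions and of their normal derivatives for all initial data in
$H_0^1(\Om)\times L^2(\Om)$ and all square integrable sources.
\end{abstract}

\section{Introduction}\label{S1}

Boundary controllability of the wave equation is classically proved in two
steps: the multiplier method gives an observability inequality, and the Hilbert
Uniqueness Method (HUM) turns it into a control \cite{Ho,Lions,Komornik}. For
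degenerate equations in one space dimension, see \cite{ACL,Gueye}. In higher
dimensions, with a coefficient vanishing at one interior point, distributed
controls are studied in \cite{YW} and nonhomogeneous Dirichlet problems in
\cite{YZ}. Exact boundary controllability was obtained by Yang and Guo
\cite{YG} through an approximation by uniformly hyperbolic equations. Our
purpose is to give simpler proofs of their two main theorems.

Let $\alpha\in(0,2)$ and $T>0$. Let $\Om\subset\R^N$, $N\ge1$, be a bounded
$C^2$ domain with $0\in\Om$ and outward unit normal $\nu$. Write $B_r=B(0,r)$,
fix $R_0>0$ with $B_{8R_0}\subset\Om$, and set $Q=\Om\times(0,T)$ and
$\Sigma=\pt\Om\times(0,T)$. With $w=|x|^\alpha$, the equation is
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}\vp-\Div(w\nabla\vp)=f &\text{in }Q,\\
\vp=0 &\text{on }\Sigma,\\
\vp(0)=\vp^0,\quad \pt_t\vp(0)=\vp^1 &\text{in }\Om.
\end{cases}
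\end{equation}
The energy space $V=H_0^1(\Om;w)$ and its dual $V'=H^{-1}(\Om;w)$ are recalled
in Section \ref{S2}. Put
\[
\sigma=1-\frac\alpha2,\qquad b=\sup_{x\in\Om}|x|^\sigma,\qquad
T_0=\frac{2b}{\sigma},\qquad \Gamma_0=\{x\in\pt\Om: x\cdot\nu>0\},
\]
and $\Sigma_0=\Gamma_0\times(0,T)$.

The obstacle identified in \cite{YG} is that $x\cdot\nabla\vp$ is not known to
have finite energy, so that integration by parts against it seems unavailable.
That paper therefore constructs a $C^{2,1}$ regularization of $w$, proves
observability in the associated Riemannian metrics, and passes to the limit by
uniform higher regularity and compactness of the normal derivatives.

However, the multiplier method does not need $x\cdot\nabla\vp$ to have finite
energy. It only needs the divergence theorem for the field
\[
F=w(x\cdot\nabla\vp)\nabla\vp-\tfrac12w|\nabla\vp|^2x .
\]
Since $|F|\le\frac32|x|\,w|\nabla\vp|^2$, cutting $F$ off at distance $\delta$
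from the origin costs at most a constant times the energy in $B_{2\delta}$, and
this tends to zero. Thus no regularization is needed. Nor do we use Hardy's
inequality, a compact embedding, or any estimate of second derivatives at the
origin.

Our first statement is the approximation theorem. For $0<\e<R_0$, let $w_\e$ be
any measurable function on $\Om$ such that
\begin{equation}\label{we}
\inf_\Om w_\e>0,\qquad 0\le w_\e-w\le\e^\alpha\mathbf 1_{B_\e}.
\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{we}, and let $\vp^0\in H_0^1(\Om)$, $\vp^1\in L^2(\Om)$,
$f\in L^2(Q)$. Let $\vp$ solve \eqref{eq}, and let $\vp_\e$ solve \eqref{eq}
with $w_\e$ in place of $w$. Then, as $\e\to0$,
\[
\vp_\e\to\vp\ \text{ in }L^2(0,T;V),\qquad
\pt_t\vp_\e\to\pt_t\vp\ \text{ in }L^2(Q),\qquad
\pt_\nu\vp_\e\to\pt_\nu\vp\ \text{ in }L^2(\Sigma),
\]
and all three limits are strong.
\end{theorem}

The weights of \cite{YG} are $\psi_\e^\alpha$, where $\psi_\e=|x|$ outside
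$B_\e$ and $\max\{|x|,3\e/8\}\le\psi_\e\le\e$ in $B_\e$. They satisfy
\eqref{we}, so Theorem \ref{T1} contains \cite[Theorem 1.1]{YG}. There the
limits are taken along a subsequence, the first two are weak, and the third
requires smoother data.

The second statement concerns the control system
\begin{equation}\label{ctrl}
\begin{cases}
\pt_{tt}y-\Div(w\nabla y)=0 &\text{in }Q,\\
y=u &\text{on }\Sigma_0,\\
y=0 &\text{on }\Sigma\setminus\Sigma_0,\\
y(0)=y^0,\quad\pt_ty(0)=y^1 &\text{in }\Om.
\end{cases}
\end{equation}

\begin{theorem}\label{T2}
Let $T>T_0$. For every $(y^0,y^1)\in L^2(\Om)\times V'$ there is
$u\in L^2(\Sigma_0)$ such that the solution of \eqref{ctrl} satisfies
$y(T)=\pt_ty(T)=0$.
\end{theorem}

In \cite[Theorem 1.2]{YG} this is proved for $T>2b/a$, where
$a=\frac38\min\{1,2-\alpha\}$. Since $a\le\frac34\sigma$, our $T_0$ is at most
three quarters of that threshold.

The individual tools are known. Cutting out a singular point is a standard way
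to prove Rellich--Pohozaev identities; see \cite{FFT,Cazacu} for inverse-square
potentials, and \cite{VZ,Cazacu} for the control of the corresponding wave
equations. In one dimension, multipliers are applied directly to degenerate
equations in \cite{ACL}. The trace estimate follows \cite{LLT,Lions}, and the
treatment of the terms at $t=0$ and $t=T$ is Komornik's \cite{Komornik}; both
are also used in \cite{YG}. The exact multiplier of Section \ref{S4} appears in
\cite{YGSZ}, where it is applied to regularized equations with boundary damping.
Regularization is also the method of \cite{EIMO}, which treats rough but
uniformly elliptic coefficients. As in \cite[Theorem 2.1]{EIMO}, we obtain
strong convergence from the energy identity. What we add is the observation
that the cut-off alone resolves the difficulty in \cite{YG}, and the proofs
that result.

Section \ref{S2} constructs the solutions and proves the multiplier identity.
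Theorem \ref{T1} is proved in Section \ref{S3}, and Theorem \ref{T2} in Section
\ref{S4}. These two sections are independent of each other.

\section{Existence of solutions and the multiplier identity}\label{S2}

\subsection{Solution spaces}

All functions are real valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to
$L^2(\Om)$. Let $V$ be the closure of $C_0^\infty(\Om)$ in the Hilbert space of
all $v\in L^2(\Om)$ with $\sqrt w\,\nabla v\in L^2$, the gradient being taken in
$\Om\setminus\{0\}$. (For $N\ge2$ we have $1/w\in L^1(\Om)$, so taking the
gradient in $\Om$ gives the same space $V$.) Put
$(v,z)_V=\int_\Om w\nabla v\cdot\nabla z\df x$.

Call a field $h\in C^1(\overline\Om;\R^N)$ \emph{admissible} if $h(0)=0$. Since
$|x|\le b\sqrt w$ and $|x||\nabla w|=\alpha w$, such a field satisfies
\begin{equation}\label{h}
|h|\le C|x|\le Cb\sqrt w,\qquad |\Div(wh)|\le Cw .
\end{equation}
Hence $v\mapsto h\cdot\nabla v$ is bounded from $V$ to $L^2(\Om)$, and by
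density
\begin{equation}\label{ibp}
(v,h\cdot\nabla v)=-\frac12\int_\Om(\Div h)\,v^2\df x,\qquad v\in V.
\end{equation}
For $h=x$ this gives $\frac N2\|v\|\le\|x\cdot\nabla v\|\le b\|v\|_V$, so we may
use $(\cdot,\cdot)_V$ as the inner product of $V$. The operator
$\A=-\Div(w\nabla\,\cdot)$ of this closed form, with domain
$D(\A)=\{v\in V:\A v\in L^2(\Om)\}$, is self-adjoint and positive definite, and
$D(\A^{1/2})=V$.

We need one fact from elliptic theory \cite[Section 6.3.2]{Evans}: on a bounded
$C^2$ domain, if $z\in H_0^1(\Om)$ and $\Delta z\in L^2(\Om)$, then
$z\in H^2(\Om)$ and $\|z\|_{H^2(\Om)}\le C\|\Delta z\|$. Every $v\in D(\A)$
satisfies $-\Delta v=(\A v+\nabla w\cdot\nabla v)/w$ in $\Om\setminus\{0\}$.
Taking $z=\zeta v$, we obtain
\begin{equation}\label{H2}
\|\zeta v\|_{H^2(\Om)}\le C_\zeta\|\A v\|
\quad\text{for each }\zeta\in C^\infty(\R^N)\text{ vanishing near }0 .
\end{equation}
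In particular, $\pt_\nu:D(\A)\to L^2(\pt\Om)$ is bounded, and
$\nabla v=(\pt_\nu v)\nu$ on $\pt\Om$.

\subsection{The Rellich identity}

For an admissible $h$, define
\[
q_h(v)=w\sum_{i,j=1}^N(\pt_ih_j)\,\pt_iv\,\pt_jv-\frac12\Div(wh)|\nabla v|^2 .
\]
By \eqref{h}, $|q_h(v)|\le Cw|\nabla v|^2$. The next lemma replaces the
regularization.

\begin{lemma}\label{Lrel}
If $v\in D(\A)$ and $h$ is admissible, then
\[
\frac12\int_{\pt\Om}w(h\cdot\nu)(\pt_\nu v)^2\df S
=-(\A v,h\cdot\nabla v)+\int_\Om q_h(v)\df x .
\]
\end{lemma}

\begin{proof}
Let $F=w(h\cdot\nabla v)\nabla v-\frac12w|\nabla v|^2h$. By \eqref{H2},
$F\in W^{1,1}(\Om\setminus\overline B_r)$ for all small $r>0$. In the product
rule the two terms $\pm w\sum_{i,j}h_j\,\pt_iv\,\pt_{ij}v$ cancel, so
\[
\Div F=-(\A v)\,h\cdot\nabla v+q_h(v)\quad\text{in }\Om\setminus\{0\},\qquad
F\cdot\nu=\tfrac12w(h\cdot\nu)(\pt_\nu v)^2\quad\text{on }\pt\Om .
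\]
By \eqref{h}, this divergence belongs to $L^1(\Om)$, and
$|F|\le C|x|\,w|\nabla v|^2$.

Fix a smooth $\chi$ with $\chi=0$ on $B_1$ and $\chi=1$ outside $B_2$, and put
$\chi_\delta(x)=\chi(x/\delta)$ for $0<\delta<R_0$. The divergence theorem for
$\chi_\delta F\in W^{1,1}(\Om)$ reads
\[
\int_{\pt\Om}F\cdot\nu\df S
=\int_\Om\chi_\delta\Div F\df x+\int_\Om F\cdot\nabla\chi_\delta\df x .
\]
Since $|x||\nabla\chi_\delta|\le C\mathbf 1_{B_{2\delta}}$, the last integral is
at most $C\int_{B_{2\delta}}w|\nabla v|^2\df x$ in absolute value. Let
$\delta\to0$ and use dominated convergence.
\end{proof}

\subsection{Weak solutions and their normal derivatives}

Let $\vp^0\in V$, $\vp^1\in L^2(\Om)$ and $f\in L^2(Q)$. We work in the Hilbert
space
\[
X=L^2(0,T;V)\cap H^1(0,T;L^2(\Om)),\qquad
\|\vp\|_X^2=\iint_Q\big((\pt_t\vp)^2+w|\nabla\vp|^2\big)\df x\df t,
\]
and write $E(t)=\frac12\|\pt_t\vp(t)\|^2+\frac12\|\vp(t)\|_V^2$.

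\begin{definition}
A weak solution of \eqref{eq} is a function $\vp\in X$ with $\vp(0)=\vp^0$ and
\begin{equation}\label{weak}
\int_0^T\big[-\theta'(\pt_t\vp,v)+\theta(\vp,v)_V-\theta(f,v)\big]\df t
=\theta(0)(\vp^1,v)
\end{equation}
for all $v\in C_0^\infty(\Om)$ and all $\theta\in C^1([0,T])$ with $\theta(T)=0$.
\end{definition}

By density, \eqref{weak} holds for all $v\in V$. It says that
$\pt_{tt}\vp+\A\vp=f$ in $L^2(0,T;V')$ and $\pt_t\vp(0)=\vp^1$, which is the
definition used in \cite{YG}. Let $P_k=\mathbf 1_{[0,k]}(\A)$ be the spectral
projections of $\A$. They converge strongly to the identity in $L^2(\Om)$, in
$V$ and in $D(\A)$.

\begin{lemma}\label{Lex}
Problem \eqref{eq} has a unique weak solution $\vp$. The functions $P_k\vp$
belong to $H^2(0,T;D(\A))$ and converge to $\vp$ in
$C([0,T];V)\cap C^1([0,T];L^2(\Om))$. Moreover,
\begin{equation}\label{energy}
E(t)=E(0)+\int_0^t(f,\pt_t\vp)\df s\le e^T\big(E(0)+\|f\|_{L^2(Q)}^2\big).
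\end{equation}
\end{lemma}

\begin{proof}
On the range of $P_k$ the operator $\A$ is bounded. Problem \eqref{eq} with data
$(P_k\vp^0,P_k\vp^1,P_kf)$ is a linear ordinary differential equation in that
range, with a unique solution $\vp_k\in H^2(0,T;D(\A))$. Multiplication by
$\pt_t\vp_k$ and Gronwall's inequality give \eqref{energy} for $\vp_k$. The same
estimate for $\vp_k-\vp_l$ shows that $(\vp_k)$ converges in the stated space.
The limit is a weak solution satisfying \eqref{energy}. Conversely, if $\vp$ is
any weak solution, testing \eqref{weak} with $P_kv$ gives $P_k\vp=\vp_k$ for all
$k$, which proves uniqueness.
\end{proof}

The normal derivative of $\vp$ is understood as follows. For
$\theta\in C_0^\infty(0,T)$, the average $\vp^\theta=\int_0^T\theta\vp\df t$ lies
in $D(\A)$, because $\A\vp^\theta=\int_0^T(\theta f+\theta'\pt_t\vp)\df t$ by
\eqref{weak}. Then $\pt_\nu\vp$ is the $L^2(\pt\Om)$-valued distribution
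$\theta\mapsto\pt_\nu\vp^\theta$. It is linear in $\vp$, depends only on $\vp$
near $\Sigma$, and is the usual trace when $\vp\in L^2(0,T;D(\A))$.

\begin{theorem}\label{Tmult}
The weak solution of \eqref{eq} satisfies $\pt_\nu\vp\in L^2(\Sigma)$ and
\begin{equation}\label{hidden}
\|\pt_\nu\vp\|_{L^2(\Sigma)}^2\le C\big(E(0)+\|f\|_{L^2(Q)}^2\big),
\qquad C=C(\alpha,\Om,T).
\end{equation}
For every admissible $h$,
\begin{equation}\label{mult}
\begin{split}
\frac12\iint_\Sigma w(h\cdot\nu)(\pt_\nu\vp)^2\df S\df t
&=(\pt_t\vp,h\cdot\nabla\vp)\Big|_0^T\\
&\quad+\iint_Q\Big[\frac12(\Div h)(\pt_t\vp)^2+q_h(\vp)-f\,h\cdot\nabla\vp\Big]
\df x\df t .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\vp\in H^2(0,T;D(\A))$. By the equation and \eqref{ibp},
\[
-(\A\vp,h\cdot\nabla\vp)=\frac{\mathrm d}{\mathrm dt}(\pt_t\vp,h\cdot\nabla\vp)
+\frac12\int_\Om(\Div h)(\pt_t\vp)^2\df x-(f,h\cdot\nabla\vp).
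\]
Insert this in Lemma \ref{Lrel} and integrate in time to get \eqref{mult}. As
$\pt\Om$ is $C^2$, there is an admissible $h$ equal to $\nu$ on $\pt\Om$: take
$-\nabla\operatorname{dist}(\cdot,\pt\Om)$ times a cut-off supported near
$\pt\Om$. With this $h$, \eqref{mult} and \eqref{energy} give \eqref{hidden},
since $w\ge R_0^\alpha$ on $\pt\Om$.

For a general $\vp$, apply \eqref{hidden} to $P_k\vp-P_l\vp$. It shows that
$\pt_\nu P_k\vp$ converges in $L^2(\Sigma)$. The limit is $\pt_\nu\vp$, because
$P_k\vp^\theta\to\vp^\theta$ in $D(\A)$ for each $\theta$. By Lemma \ref{Lex} and
\eqref{h}, both \eqref{hidden} and \eqref{mult} pass from $P_k\vp$ to $\vp$.
\end{proof}

\section{Approximations}\label{S3}

The proof of Lemma \ref{Lex} uses only the spectral theorem, so it also applies
to the form $\int_\Om w_\e\nabla v\cdot\nabla z\df x$ on $H_0^1(\Om)$. Thus
$\vp_\e$ exists and is unique, and \eqref{energy} holds for
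\[
E_\e(t)=\frac12\int_\Om\big((\pt_t\vp_\e)^2+w_\e|\nabla\vp_\e|^2\big)\df x .
\]
Since $w_\e=w$ outside $B_{R_0}$, the time averages of $\vp_\e$ are $H^2$ near
$\pt\Om$, as in \eqref{H2}. Hence $\pt_\nu\vp_\e$ is defined in the same way as
$\pt_\nu\vp$.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: Weak convergence.} By \eqref{we}, $E_\e(0)\to E(0)$. By
\eqref{energy}, $E_\e(t)$ is bounded uniformly in $\e$ and $t$. As $w\le w_\e$,
the family $(\vp_\e)$ is bounded in $X$. For $v\in C_0^\infty(\Om)$, the
Cauchy--Schwarz inequality gives
\[
\Big|\int_\Om(w_\e-w)\nabla\vp_\e\cdot\nabla v\df x\Big|
\le(2E_\e(t))^{1/2}\,\e^{\alpha/2}\|\nabla v\|\to0
\]
uniformly in $t$. So every weak limit point of $\vp_\e$ in $X$, as $\e\to0$,
satisfies \eqref{weak}. It also equals $\vp^0$ at $t=0$, because evaluation at
$t=0$ is bounded from $X$ to $L^2(\Om)$. By uniqueness,
$\vp_\e\rightharpoonup\vp$ in $X$.

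\emph{Step 2: Strong convergence.} By \eqref{energy} and Step 1,
\[
\frac12\|\vp_\e\|_X^2\le\int_0^TE_\e\df t
=TE_\e(0)+\int_0^T(T-t)(f,\pt_t\vp_\e)\df t
\longrightarrow\int_0^TE\df t=\frac12\|\vp\|_X^2 .
\]
Together with weak convergence, this gives $z_\e:=\vp_\e-\vp\to0$ in $X$.

\emph{Step 3: Normal derivatives.} Fix a smooth $\zeta$ with $\zeta=0$ on
$B_{2R_0}$ and $\zeta=1$ outside $B_{3R_0}$. Test the equations for $\vp_\e$ and
$\vp$ with $\zeta v$ and subtract. Since $w_\e=w$ on the support of $\zeta$, we
find that $\zeta z_\e$ is the weak solution of \eqref{eq} with zero initial data
and source
\[
g_\e=-2w\nabla\zeta\cdot\nabla z_\e-z_\e\Div(w\nabla\zeta).
\]
Therefore \eqref{hidden} yields
\[
\|\pt_\nu\vp_\e-\pt_\nu\vp\|_{L^2(\Sigma)}
=\|\pt_\nu(\zeta z_\e)\|_{L^2(\Sigma)}
\le C\|g_\e\|_{L^2(Q)}\le C\|z_\e\|_X\to0 .\qedhere
\]
\end{proof}

\section{Observability}\label{S4}

\subsection{The observability inequality}

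\begin{theorem}\label{Tobs}
For $(\vp^0,\vp^1)\in V\times L^2(\Om)$ and $f=0$, the solution of \eqref{eq}
satisfies
\begin{equation}\label{obs}
\iint_{\Sigma_0}w(x\cdot\nu)(\pt_\nu\vp)^2\df S\df t\ge2\sigma(T-T_0)E(0).
\end{equation}
\end{theorem}

\begin{proof}
Take $h=x$ in \eqref{mult} and put $\kappa=(N-\sigma)/2$. Since
$\Div(wx)=(N+\alpha)w$, the integrand over $Q$ is
\[
\frac N2(\pt_t\vp)^2+\Big(\sigma-\frac N2\Big)w|\nabla\vp|^2
=\frac\sigma2\big((\pt_t\vp)^2+w|\nabla\vp|^2\big)
+\kappa\big((\pt_t\vp)^2-w|\nabla\vp|^2\big).
\]
The first term on the right integrates to $\sigma TE(0)$ by \eqref{energy}. The
second integrates to $\kappa(\pt_t\vp,\vp)\big|_0^T$, as we see by multiplying
the equation for $P_k\vp$ by $P_k\vp$ and letting $k\to\infty$. Hence
\[
\frac12\iint_\Sigma w(x\cdot\nu)(\pt_\nu\vp)^2\df S\df t
=\sigma TE(0)+(\pt_t\vp,\,x\cdot\nabla\vp+\kappa\vp)\Big|_0^T .
\]
By \eqref{ibp} and $0<\kappa<N$,
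\[
\|x\cdot\nabla\vp+\kappa\vp\|^2=\|x\cdot\nabla\vp\|^2-\kappa(N-\kappa)\|\vp\|^2
\le b^2\|\vp\|_V^2 .
\]
So the terms at $t=0$ and $t=T$ are each at most
$b\|\pt_t\vp\|\|\vp\|_V\le bE(0)$ in absolute value. Since $2b=\sigma T_0$ and
$x\cdot\nu\le0$ on $\pt\Om\setminus\Gamma_0$, inequality \eqref{obs} follows.
\end{proof}

\subsection{Exact null controllability}

As in \cite{YG} and \cite[Definition 2.15]{YZ}, system \eqref{ctrl} is understood
by transposition. A solution is a function
$y\in C([0,T];L^2(\Om))\cap C^1([0,T];V')$ such that
\begin{equation}\label{transp}
\langle\pt_ty(t),\vp(t)\rangle-(y(t),\pt_t\vp(t))
=\langle y^1,\vp^0\rangle-(y^0,\vp^1)
-\int_0^t\!\!\int_{\Gamma_0}w\,u\,\pt_\nu\vp\df S\df s
\end{equation}
for all $t\in[0,T]$ and all weak solutions $\vp$ of \eqref{eq} with $f=0$. Here
$\langle\cdot,\cdot\rangle$ is the pairing of $V'$ and $V$.

Existence and uniqueness follow in the usual way. By \eqref{hidden}, the right
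side is a bounded functional of $(\vp^0,\vp^1)\in V\times L^2(\Om)$ that depends
continuously on $t$. By Lemma \ref{Lex} and time reversal, the maps
$(\vp^0,\vp^1)\mapsto(\vp(t),\pt_t\vp(t))$ form a strongly continuous unitary
group. So \eqref{transp} determines a unique continuous pair with values in
$L^2(\Om)\times V'$. Its second component is the time derivative of the first.
Indeed, this holds after applying any $P_k$, since for test data in the range of
$P_k$, \eqref{transp} is the variation of constants formula for a second order
ordinary differential equation.

\begin{proof}[Proof of Theorem \ref{T2}]
We use the HUM argument of \cite{Lions}. Identify solutions of \eqref{eq} with
$f=0$ with their initial data. By \eqref{hidden} and \eqref{obs}, for $T>T_0$ the
form
\[
\Lambda(\psi,\vp)=\iint_{\Sigma_0}w\,\pt_\nu\psi\,\pt_\nu\vp\df S\df t
\]
is an inner product on $V\times L^2(\Om)$ equivalent to the given one. The Riesz
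representation theorem provides a solution $\psi$ with
$\Lambda(\psi,\vp)=\langle y^1,\vp^0\rangle-(y^0,\vp^1)$ for all $\vp$. Take
$u=\pt_\nu\psi|_{\Sigma_0}\in L^2(\Sigma_0)$. Then the right side of
\eqref{transp} vanishes at $t=T$. Since $(\vp(T),\pt_t\vp(T))$ is arbitrary in
$V\times L^2(\Om)$, we get $y(T)=\pt_ty(T)=0$.
\end{proof}

\section{Concluding remarks}\label{S5}

The threshold $T_0$ has a geometric meaning. The function
$d(x)=|x|^\sigma/\sigma$ satisfies $w|\nabla d|^2=1$ for $x\ne0$, so it is the
travel time from the origin to $x$, and $T_0=2\sup_\Om d$. The standard energy
argument for finite speed of propagation shows that $T_0$ cannot be lowered in
general. This fact is not used above.

\begin{proposition}
If $\Om=B_R$ and $0<T<T_0$, then the conclusion of Theorem \ref{T2} fails.
\end{proposition}

\begin{proof}
Choose $0<\rho<(T_0-T)/2$ and a nonzero $g\in C_0^\infty(\{d<\rho\})$. The function
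$\vp(t)=\A^{-1/2}\sin\big((t-T/2)\A^{1/2}\big)g$ is a nonzero solution of
\eqref{eq} with $f=0$. It is continuous in $D(\A)$, $C^1$ in $V$ and $C^2$ in
$L^2(\Om)$. Let $m$ be smooth and nondecreasing, with $m=0$ on $(-\infty,\rho]$
and $m>0$ on $(\rho,\infty)$. For $t\ge T/2$, evaluate $m$ and $m'$ at
$d(x)-t+T/2$. Both vanish near the origin, and
\[
\frac{\mathrm d}{\mathrm dt}\int_\Om m\,\big((\pt_t\vp)^2+w|\nabla\vp|^2\big)\df x
=-\int_\Om m'\,\big((\pt_t\vp)^2+w|\nabla\vp|^2
+2w\,\pt_t\vp\,\nabla d\cdot\nabla\vp\big)\df x\le0 .
\]
The integral on the left is zero at $t=T/2$, hence for $T/2\le t\le T$. Since
$\vp$ is odd about $T/2$, we get $\nabla\vp=0$ on $\{d>\rho+T/2\}$ for
$0\le t\le T$. This set is a neighborhood of $\pt\Om$, where $d=T_0/2$, so
$\pt_\nu\vp=0$ on $\Sigma$. By \eqref{transp}, every state that can be steered to
zero satisfies the nontrivial linear constraint
$\langle y^1,\vp(0)\rangle=(y^0,\pt_t\vp(0))$.
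\end{proof}

We make no claim about the case $T=T_0$, or about the minimal time for other
domains.

\begin{thebibliography}{99}

\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and
stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55
(2017), 2052--2087.

\bibitem{Cazacu} C. Cazacu, Schr\"odinger operators with boundary singularities:
Hardy inequality, Pohozaev identity and controllability results,
\emph{J. Funct. Anal.} 263 (2012), 3741--3783.

\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado and A. Osses, Observability of
wave and plate equations with rough coefficients and interfaces: a multiplier
approach, arXiv:2608.00912 (2026).

\bibitem{Evans} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed.,
American Mathematical Society, Providence, 2010.

\bibitem{FFT} V. Felli, A. Ferrero and S. Terracini, Asymptotic behavior of
solutions to Schr\"odinger equations near an isolated singularity of the
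electromagnetic potential, \emph{J. Eur. Math. Soc.} 13 (2011), 119--174.

\bibitem{Gueye} M. Gueye, Exact boundary controllability of 1-D parabolic and
hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014),
2037--2054.

\bibitem{Ho} L. F. Ho, Observabilit\'e fronti\`ere de l'\'equation des ondes,
\emph{C. R. Acad. Sci. Paris S\'er. I Math.} 302 (1986), 443--446.

\bibitem{Komornik} V. Komornik, \emph{Exact Controllability and Stabilization:
The Multiplier Method}, Masson, Paris, and Wiley, Chichester, 1994.

\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani, Nonhomogeneous boundary
value problems for second order hyperbolic operators, \emph{J. Math. Pures Appl.}
65 (1986), 149--192.

\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and
perturbations for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

\bibitem{VZ} J. Vancostenoble and E. Zuazua, Hardy inequalities, observability,
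and control for the wave and Schr\"odinger equations with singular potentials,
\emph{SIAM J. Math. Anal.} 41 (2009), 1508--1532.

\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor and Y. Zhou, Approximation and
boundary stabilization of wave equations with interior point degeneracy,
arXiv:2612.24308 (2026).

\bibitem{YG} D.-H. Yang and B.-Z. Guo, Approximation of degenerate hyperbolic
equations with interior degeneracy and applications to controllability,
arXiv:2605.09069 (2026).

\bibitem{YW} D. Yang and W. Wu, On controllability of a class of $N$-dimensional
hyperbolic equations with internal single-point degeneracy, arXiv:2605.05142
(2026).

\bibitem{YZ} D. Yang and J. Zhong, Non-homogeneous boundary value problems for
second-order degenerate hyperbolic equations and their application,
arXiv:2602.07271 (2026).

\end{thebibliography}
\end{document}
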